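# The rank of the semidefinite relaxation for almost all graphs and sign matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the semidefinite relaxation of $\max\{x^TAx: x\in\{-1,1\}^n\}$ when the entries of the symmetric matrix $A$ are independent copies of a fixed non-zero subgaussian variable with zero mean and zero third moment. Random signs are the main example. We prove that, with probability tending to one, every optimal solution has rank $(0.932\ldots+o(1))\,n^{2/5}$, and that the optimal dual slack has asymptotically the same nullity. The same formula holds for the Goemans–Williamson relaxation of almost every graph, whose value is shown to be $n^2/8+n^{3/2}/4-(0.239\ldots+o(1))\,n^{11/10}$. The nullity is the rank of the first auxiliary problem in the scheme of Halikias, Jaimoukha, Malik and Gungah for breaching the relaxation bound. The main tool is a principle that transfers matrices with a near-extremal objective value from one entry distribution to another.

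**Keywords** Quadratic integer programming · Semidefinite relaxation · Maximum cut · Random matrices · Universality

## 1 Notation

We write $\langle P,Q\rangle=\operatorname{tr}P^TQ$, $\|P\|$ for the operator norm, $\|P\|_F$ for the Frobenius norm, $P\circ Q$ for the entrywise product and $|v|$ for the Euclidean norm. A scalar added to a matrix stands for a multiple of the identity.

Vectors in $\mathcal R^n$ are identified with diagonal matrices. The mean, root mean square and standard deviation of their entries are denoted by $\operatorname{av}$, $\operatorname{rms}$ and $\operatorname{sd}$. We set $e=n^{-1/2}(1,\dots,1)^T$ and $\Pi=1-ee^T$, and $1_I$ is the projection on the coordinates in $I$.

For $X\succeq0$, $x(X)$ is the vector of eigenvalues in decreasing order, and
$$b(X)=(nX_{ii})_i,\qquad a(X)=\sqrt{b(X)},\qquad \mu_I(X)=\sum_{i\in I}X_{ii}.$$
For a rectangular $V$, $a(V)$ and $b(V)$ refer to $VV^T$.

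An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. We write $\lesssim$ for an inequality up to a constant that depends only on the entry distributions. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le n^\epsilon Z$ w.o.p. for every fixed $\epsilon>0$. Throughout, $n$ is large.

## 2 Introduction

The quadratic integer programming (QIP) problem $\gamma=\max\{x^TAx:x\in\{\pm n^{-1/2}\}^n\}$ has the semidefinite relaxation
$$\text{(SDR)}\qquad \bar\gamma=\max\{\langle A,X\rangle: X\succeq0,\ b(X)=1\}=\min\{\operatorname{av}(D): D\text{ diagonal},\ D-A\succeq0\}.$$
Both optima are attained. The optimal slack $S=D-A$ satisfies $SX=0$ for every optimal $X$, which determines $D$. Hence $m_1:=\dim\ker S\ge\operatorname{rank}X$.

Malik et al. [14] and Halikias et al. [10] improve on $\bar\gamma$ by solving an auxiliary QIP problem of rank $m_1$ through zonotope enumeration. The cost is $n^{O(m_1)}$, so the value of the method depends on how large $m_1$ typically is. The general bound of Barvinok and Pataki [3,16] only gives an optimal solution of rank at most $\sqrt{2n}$.

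For Gaussian data, Hastings [11] predicted a rank of order $n^{2/5}$, and Aspelmeier and Moore [2] supported this numerically. An asymptotic formula for the rank of every optimum in a random-matrix model appears in the recent preprint [20]. No novelty is claimed here for the Gaussian case.

For random graphs, Montanari and Sen [15] found the leading term of the centred value. Bhardwaj and Narayanan [4] bound the optimal rank from below by exchanging random signs for Gaussian variables. We know of no earlier asymptotic formula for the rank in the case of graphs.

This paper proves such a formula. There are three difficulties.

1. The rank is decided by terms of relative size $n^{-2/5}$ in the objective. A direct smoothing of the maximum, followed by Lindeberg's replacement of the entries [6], loses more than this.
2. The exact rank is discontinuous, so arbitrarily small eigenvalues must be counted.
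3. The mean of an adjacency matrix contributes a rank-one term much larger than the random part.

Section 3 states the result and Sect. 4 collects estimates for random matrices. Section 5 proves the transfer principle, and Sect. 6 supplies its Gaussian input. Sections 7 and 8 treat the primal and dual solutions. Graphs are treated in Sect. 9, and Sect. 10 is a summary.

## 3 Rank and value of the relaxation

Fix a subgaussian distribution with mean $0$, variance $1$ and third moment $0$. A *Wigner matrix* is here a symmetric $W$ for which the $\sqrt n\,W_{ij}$, $i\le j$, are independent with this distribution. Changing the diagonal of $A$ affects neither $S$ nor the optimal $X$, so the choice of diagonal is a convention. Define
$$\tau=\Big(\frac{15\pi}{4n}\Big)^{2/5},\qquad r=\frac5{2\tau}=0.932\ldots n^{2/5},\qquad \varepsilon_j=\tau\Big(\frac jr\Big)^{2/3},\qquad y_j=(\tau-\varepsilon_j)_+ .$$

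**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $W$ be a Wigner matrix as above and let $A=W-\ell ee^T$ with $0\le\ell\le\sqrt n$. Then, w.o.p.:*

1. *$\bar\gamma=2-\frac57\tau+O(\tau n^{-c})$.*
2. *Every optimal $X$ has rank $(1+O(n^{-c}))r$, and $m_1=(1+O(n^{-c}))r$.*
3. *Every feasible $X$ with $\langle A,X\rangle\ge\bar\gamma-s$, where $0\le s\le\tau$, satisfies $\frac12|x(X)-y|^2\le s+O(\tau n^{-c})$.*

By part 2 there is no optimal solution of rank one, so $\gamma<\bar\gamma$. The first auxiliary problem of [10] therefore gives a strictly better bound, by [10, Lemma 3.1]. Its rank is $(1+o(1))r$, and its zonotope has at most $\exp(O(n^{2/5}\log n))$ vertices.

The proof uses the parameters
$$\sigma=\sqrt\tau,\qquad M=n^{1/10000},\qquad p=\lceil M^8/\tau\rceil .$$
Comparing sums with integrals gives
$$\sum y_j=1+O(\tau),\qquad |y|^2=\tfrac47\tau+O(\tau^2),\qquad \sum\varepsilon_jy_j=\tfrac37\tau+O(\tau^2).$$
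Put $u_j=(2\tau-\varepsilon_j)_+$ and $\psi_j=\min\{(\varepsilon_j-\tau)_+,\tau\}$, so that $|u|\lesssim\sigma$. For $X\succeq0$ with $x=x(X)$, define
$$f(X)=|x-u|,\qquad \Psi(X)=\sum\psi_jx_j,\qquad \Phi(X)=\tfrac12|x-y|^2+\Psi(X).$$
If $\operatorname{tr}X=1$, completing the square in two ways gives
$$\sum\min\{\varepsilon_j,2\tau\}x_j+\tfrac12\|X\|_F^2=2\tau-\tfrac12|u|^2+\tfrac12f(X)^2=\tfrac57\tau+\Phi(X)+O(\tau^2).\tag{3.1}$$

## 4 Estimates for Wigner matrices

Let $H=2+\tau-W$, $G_\kappa=(2+\kappa-W)^{-1}$ and $G=G_\tau$. We use three published results.

*Rigidity* [8]. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $W$ are within $O_\prec(n^{-2/3})$ of the semicircle quantiles. In particular, $2-\lambda_j=\varepsilon_j+O(n^{-1/2})$ for $j\le p$.

*The local law* [5]. For $\tau\le\kappa\le1$,
$$|(G_\kappa)_{ij}-m(\kappa)\delta_{ij}|\prec n^{-1/2}\kappa^{-1/4},\qquad m(\kappa)=1+\tfrac12\big(\kappa-\sqrt{\kappa^2+4\kappa}\big)=1-O(\sqrt\kappa).$$
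Since $\tau G^2\preceq3(G-G_{2\tau})$ when $H\succeq\tau/2$, it follows that w.o.p.
$$\tau/2\preceq H\preceq5,\qquad |G_{ij}-m(\tau)\delta_{ij}|\le n^{-1/3},\qquad (G^2)_{ii}\lesssim\tau^{-1/2}.\tag{4.1}$$

*Subgaussian concentration* [18]. If $\xi$ has independent, centred, subgaussian entries of unit variance, then $\big||Y\xi|-\|Y\|_F\big|\lesssim\sqrt s\,\|Y\|$ with probability at least $1-e^{-s}$, for $s\ge1$. We also use the Hanson–Wright inequality of the same paper.

For a set $I$ of indices, let $W'$ be the principal submatrix on $I^c$ and let $B=W_{I^c,I}$, which is independent of $W'$. Take a family of $N$ matrices $Y$ determined by $W'$, and let $s=2|I|\log n+\log^2n+\log N$. Concentration, a net on the unit sphere of $\mathcal R^I$ and a union bound show that w.o.p., for all $I$ and all such $Y$,
$$\begin{aligned}\|B^TY\|&\le1.01\,n^{-1/2}\|Y\|_F+C\sqrt{s/n}\,\|Y\|,\\ \|B^TY\|_F&\le\sqrt{|I|/n}\,\|Y\|_F+C\sqrt{s/n}\,\|Y\|.\end{aligned}\tag{4.2}$$

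Call $X\succeq0$ *admissible for $W$* if
$$\operatorname{tr}X=1,\qquad \max b(X)\le\log^3n,\qquad \|X\|_F\le M\sigma,\qquad \langle H,X\rangle\le M\tau .$$
Let $q(X)=n^{-2}\sum_{i,j}(nX_{ij})^4$.

**Lemma 4.1** *The following hold w.o.p., for a suitable constant $C_0$.*

(a) *If $|I|\le n/\log^2n$ and $\kappa_I=\tau+C_0|I|(\log n)/n$, then $\|W_{II}\|+\|B^T(2+\kappa_I-W')^{-1}B\|\le1.1$.*

(b) *If $X\succeq0$ and $I=\{i:b_i(X)>\operatorname{tr}X\log^2n\}$, then $\mu_I(X)\le1.2\langle H,X\rangle$.*

(c) *Every admissible $X$ has $q(X)\prec M^8n^{-16/25}$.*

*Proof* (a) Apply (4.2) to $Y=(2+\kappa_I-W')^{-1/2}$. By interlacing, $\|Y\|_F^2\le\operatorname{tr}G\le(1+o(1))n$ and $\|Y\|^2\le2/\kappa_I$. For large $C_0$ this gives $\|B^TY\|^2\le1.05$. A net argument gives $\|W_{II}\|\lesssim\sqrt{s/n}=o(1)$.

(b) Markov's inequality shows that (a) applies to $I$. Taking a Schur complement gives $2+\kappa_I-W\succeq0.9\cdot1_I$. Pair this with $X$ and use $(|I|/n)\operatorname{tr}X\le\mu_I(X)/\log^2n$.

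(c) By (b), every $Z\succeq0$ satisfies
$$\operatorname{av}(b(Z)^2)\le(\operatorname{tr}Z)^2\log^2n+1.2\max b(Z)\,\langle H,Z\rangle.\tag{4.3}$$
Write $X=X_1+X_2$, where $X_1$ carries the eigenvalues not exceeding $\vartheta=\tau^{3/5}$.

Apply (4.3) to $Z_i=nX_1e_ie_i^TX_1$, whose vector $b(Z_i)$ has entries $(nX_1)_{ij}^2\le\log^6n$. We have $\operatorname{tr}Z_i\le\vartheta\log^3n$. The averages over $i$ of $\operatorname{tr}Z_i$ and $\langle H,Z_i\rangle$ are $\|X_1\|_F^2\le M^2\tau$ and $\langle H,X_1^2\rangle\le\vartheta M\tau$. Hence $q(X_1)\prec M^2\vartheta\tau$.

Next, $\operatorname{tr}X_2\le M^2\tau/\vartheta$, so (4.3) gives $q(X_2)\le\operatorname{av}(b(X_2)^2)^2\prec M^8(\tau/\vartheta)^4$. Both $\vartheta\tau$ and $(\tau/\vartheta)^4$ are of order $n^{-16/25}$. □

**Lemma 4.2** $\|\Pi(G\circ G)\Pi\|\prec1$.

The proof is in Appendix A. The projections are essential, since $e^T(G\circ G)e$ is of order $n^{1/5}$.

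## 5 A transfer principle

We record three statistics of a matrix:
$$\Theta(X)=\Big(f(X),\ \min\{\operatorname{sd}b(X),M\sigma\},\ \min\{(e^TXe)^{1/2},M\sigma\}\Big).$$

**Theorem 5.1** *Let $W$ and $\tilde W$ be independent Wigner matrices, each with an entry distribution as in Sect. 3. W.o.p., for every $X$ admissible for $W$ there is $\tilde X\succeq0$ of trace one and rank at most $p$, with $\max b(\tilde X)\lesssim\log^3n$, such that*
$$\langle\tilde H,\tilde X\rangle\le\langle H,X\rangle+\tau M^{-2},\qquad|\Theta(\tilde X)-\Theta(X)|\le\sigma M^{-2}.$$

The idea is to read $\langle H,X\rangle$ as the large deviation cost of an event for a Gaussian measure built from $G$. This cost is smooth enough in the entries of $W$ for Lindeberg's method.

*Proof* Let $\eta=M^{-8}$ and $\beta=np/(2\eta)$. Let $P_W$ be the Gaussian law on $\mathcal R^{n\times p}$ with density proportional to $\exp(-\beta\langle H,VV^T\rangle)$. Its columns are independent with covariance $\eta G/(np)$.

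Let $\theta$ range over a grid of mesh $\sigma M^{-4}$ in $[0,2M\sigma]^3$. Let $\mathcal S_\theta$ be the set of $V$ satisfying
$$|\Theta(VV^T)-\theta|\le\sigma M^{-3},\quad\big|\|V\|_F^2-1\big|\le M^{-4},\quad\max b(V)\le2\log^3n,\quad q(VV^T)\le n^{-5/8}.$$
These sets are deterministic and polynomially many. We discard those of measure zero.

*Step 1: from a matrix to a probability.* Let $X$ be admissible and let $\theta$ be a grid point nearest to $\Theta(X)$. Put $\Sigma=X+\eta G/n$, and let $Q$ be the law of $V=\Sigma^{1/2}\Gamma/\sqrt p$, with $\Gamma$ a standard Gaussian $n\times p$ matrix.

By (4.1), replacing $X$ by $\Sigma$ changes $\Theta$ by $O(n^{-3/10})$ and the trace by $O(\eta)$. It also gives $q(\Sigma)\lesssim q(X)+1/n$. Under $Q$,
$$\mathbb E\|VV^T-\Sigma\|_F^2\lesssim1/p,\qquad\mathbb E\,q(VV^T)\lesssim q(\Sigma)+p^{-2}\log^{12}n .$$
Moreover, each $b_i(V)/b_i(\Sigma)$, and also $|V^Te|^2/e^T\Sigma e$, is distributed as $\chi^2_p/p$. Since $p^{-1/2}\le\sigma M^{-4}$, Lemma 4.1(c) gives $Q(\mathcal S_\theta)=1-o(1)$.

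As $\Sigma\succeq\eta G/n$, the determinant term in the likelihood ratio is non-positive. Thus
$$\log\frac{dQ}{dP_W}\le\tfrac12\langle K,\Gamma\Gamma^T\rangle,\qquad K=\frac n\eta\Sigma^{1/2}H\Sigma^{1/2}-1\succeq0 .$$
The right side has mean $\beta\langle H,X\rangle$ and relative standard deviation at most $\sqrt{2/p}$. Chebyshev's inequality yields
$$\log P_W(\mathcal S_\theta)\ge-\beta\big(\langle H,X\rangle+\tau M^{-3}\big).\tag{5.1}$$

*Step 2: changing the entries.* We claim that w.o.p., for all $\theta$,
$$|\log P_W(\mathcal S_\theta)-\log P_{\tilde W}(\mathcal S_\theta)|\le\beta\tau M^{-3}.\tag{5.2}$$
Up to a constant, $\log P_W(\mathcal S_\theta)=F(W)+\frac p2\log\det H$, where
$$F(W)=\log\int_{\mathcal S_\theta}e^{-\beta\langle H,VV^T\rangle}\,dV .$$
By rigidity, the two determinant terms differ by $O_\prec(pn^{1/3})$, which is negligible.

As a function of the variables $\xi_{ij}=\sqrt nW_{ij}$, $F$ is convex and $O(\beta/\sqrt n)$-Lipschitz. Talagrand's convex concentration inequality [13], after truncation at $\log n$, gives $|F-\mathbb EF|\prec\beta/\sqrt n$. It remains to compare expectations.

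The coefficient $t_{ij}(V)$ of $\xi_{ij}$ in the exponent satisfies
$$|t_{ij}|\le\frac p{\eta\sqrt n}\,|n(VV^T)_{ij}|\le1\qquad\text{on }\mathcal S_\theta .$$
Write $[\cdot]$ for averages under the probability measure defined by the integrand. Then $|\partial_{ij}^4F|\lesssim[t_{ij}^4]$. Moving $\xi_{ij}$ by $s$ changes $[t_{ij}^4]$ by a factor of at most $e^{2|s|}$.

Following [12], give each entry the first distribution with probability $1-t$ and the second with probability $t$. The derivative of $\mathbb EF$ in $t$ is the sum of the effects of exchanging single entries. Three moments agree, so Taylor's formula at $\xi_{ij}=0$ bounds this derivative by a constant times
$$\mathbb E\sum_{i\le j}[t_{ij}^4]\le(p/\eta)^4n^{-5/8}\lesssim\beta\tau\,M^{48}n^{-1/40}.$$
This proves (5.2).

*Step 3: from a probability to a matrix.* Under $P_{\tilde W}$, the following hold for a sample $N$ with probability at least $1/2$:
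$$\|N\|^2\lesssim\eta/p,\qquad\max_i|b_i(N)-\eta\,m(\tau)|\le p^{-1/2},\qquad\|\Pi(\tilde G\circ NN^T)\Pi\|\le M^{1/2}\eta/n.\tag{5.3}$$
The first two are standard Gaussian estimates, given (4.1). For the third, write
$$\tilde G\circ NN^T=\frac\eta{np}\sum_{k=1}^p\operatorname{diag}(g_k)\,\tilde G\operatorname{diag}(g_k),$$
with independent Gaussian vectors $g_k$ of covariance $\tilde G$. The summands are positive semidefinite, and w.o.p. their norms are at most $2\tau^{-1}\log^2n\le p$. The mean of the whole expression is $(\eta/n)\tilde G\circ\tilde G$. Lemma 4.2 and the matrix Chernoff inequality [19] give the bound.

Let $\mathcal T$ be the set defined by (5.3). By Gaussian isoperimetry [13], the set of $V$ with $\min_{N\in\mathcal T}\|\tilde H^{1/2}(V-N)\|_F^2>s$ has $P_{\tilde W}$-probability at most $e^{-\beta s}$. By (5.1) and (5.2) there are therefore $V\in\mathcal S_\theta$ and $N\in\mathcal T$ such that $R=V-N$ satisfies
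$$\langle\tilde H,RR^T\rangle\le\langle H,X\rangle+3\tau M^{-3}.$$

Since $\|N\|_F\lesssim\sqrt\eta$, we have $\|R\|_F^2=1+O(M^{-4})$. Both $\|RR^T-VV^T\|_F$ and $|R^Te-V^Te|$ are $O(\|N\|)=O(\sigma M^{-8})$. By the Hoffman–Wielandt inequality, the first of these controls the change in $f$. Also $\max b(R)\lesssim\log^3n$.

Finally, $b(V)=b(R)+b(N)+2n\operatorname{diag}(RN^T)$. If $\operatorname{av}\zeta=0$ and $\operatorname{rms}\zeta=1$, then
$$\operatorname{av}\big(\zeta\, n\operatorname{diag}(RN^T)\big)=\langle R,\zeta N\rangle\le\langle\tilde H,RR^T\rangle^{1/2}\big(\zeta^T(\tilde G\circ NN^T)\zeta\big)^{1/2}\lesssim\sigma M^{-13/4}.$$
Hence $\operatorname{sd}(b(V)-b(R))\lesssim\sigma M^{-3}$, and $\tilde X=RR^T/\|R\|_F^2$ has all the stated properties. □

## 6 The Gaussian case

In this section $W$ belongs to the Gaussian orthogonal ensemble (GOE). It differs from a Gaussian Wigner matrix by a diagonal matrix of norm $O_\prec(n^{-1/2})$, which is negligible below.

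If $\Gamma$ is a standard Gaussian $n\times k$ matrix with $k\le p$, then $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ is a uniformly distributed orthonormal frame, and w.o.p.
$$\|U-\Gamma/\sqrt n\|\le n^{-1/4}.\tag{6.1}$$

**Lemma 6.1** *Let $\Gamma$ be a standard Gaussian $n\times k$ matrix with $k\le2p$. W.o.p., $\operatorname{sd}\operatorname{diag}(\Gamma Z\Gamma^T)\lesssim\|Z\|_F$ for all $Z$. Moreover, for all $K$ with $\|K\|_F=1$ and $\|K^TK\|_F\le2M\sigma$,*
$$\Big|\operatorname{rms}\big(a(\Gamma K/\sqrt n)-1\big)-\|K^TK\|_F/\sqrt2\Big|\le n^{-2/9}.$$

The proof is in Appendix A. Define
$$g(X)=\operatorname{rms}(a(X)-1)-\|X\|_F/\sqrt2 .$$

**Lemma 6.2** *W.o.p., every $X\succeq0$ of trace one and rank at most $p$ with $\|X\|_F\le2M\sigma$ satisfies*
$$\langle2-W,X\rangle\ge\sum\min\{\varepsilon_j,2\tau\}x_j(X)+(1-M^{-4})g(X)^2-\tau M^{-4}.$$

*Proof* Generate $W$ from three independent objects: its eigenvalues, its first $p$ eigenvectors $U=\Gamma_1(\Gamma_1^T\Gamma_1)^{-1/2}$, and a second GOE matrix $W_0$. The remaining eigenvectors of $W$ are taken to be those of the compression of $W_0$ to $U^\perp$, in order. By orthogonal invariance, this produces the correct law.

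By interlacing and rigidity, $2-W\succeq2-W_0-O(n^{-1/2})$ on $U^\perp$. Also $2-W\succeq\varepsilon_p-O(n^{-1/2})$ there. Combine these with weights $\omega$ and $1-\omega=2\tau/\varepsilon_p\lesssim M^{-5}$.

Write $X=VV^T$ with $V=UK+V_\perp\in\mathcal R^{n\times p}$ and $U^TV_\perp=0$. The trace inequality for ordered eigenvalues gives
$$\langle2-W,X\rangle\ge\sum\min\{\varepsilon_j,2\tau\}x_j+\omega\langle2-W_0,V_\perp V_\perp^T\rangle-O(n^{-1/2}).\tag{6.2}$$
After rotating the columns of $V$, we may assume that $Q=V_\perp^TV_\perp$ is diagonal.

Condition on $\Gamma_1$, and let $\Gamma_2$ be an independent standard Gaussian $n\times p$ matrix. We compare the Gaussian processes
$$\langle W_0,V_\perp V_\perp^T\rangle\qquad\text{and}\qquad2n^{-1/2}\langle\Gamma_2,P\rangle,\quad P=V_\perp Q^{1/2}.$$
We have $V_\perp V_\perp^T=(PP^T)^{1/2}$. The Araki–Yamagami inequality [1] states that
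$$\|(PP^T)^{1/2}-(P'P'^T)^{1/2}\|_F\le\sqrt2\,\|P-P'\|_F ,$$
so the first process has the smaller increments.

Put $h(V)=(|g(VV^T)|-2n^{-2/9})_+^2$. The Sudakov–Fernique inequality, with the same deterministic function added to both processes [7], gives
$$\mathbb E\sup_V\big\{\langle W_0-2,V_\perp V_\perp^T\rangle+h(V)\big\}\le\mathbb E\sup_V\Big\{h(V)-\|V_\perp-\Gamma_2Q^{1/2}/\sqrt n\|_F^2+\langle\Gamma_2^T\Gamma_2/n-1,Q\rangle\Big\}.$$
The last term is $O_\prec(n^{-1/2})$, because $Q$ is diagonal with trace at most one.

By (6.1), the norm in the middle is at least
$$\|V-(\Gamma_1K+\Gamma_2Q^{1/2})/\sqrt n\|_F-n^{-1/4}.$$
Compare row lengths and apply Lemma 6.1 to $[\Gamma_1\ \Gamma_2]$, noting that $K^TK+Q=V^TV$. This shows that the norm is at least $\sqrt{h(V)}$ w.o.p. On the exceptional event the supremum is polynomially bounded in $n$ and $\|\Gamma_2\|$. Thus the conditional expectation on the left is at most $O_\prec(n^{-1/2})$.

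Gaussian concentration in $W_0$ gives the same upper bound for the supremum itself. Insert it in (6.2) and use $h\ge(1-M^{-5})g^2-4M^5n^{-4/9}$. □

**Lemma 6.3** *W.o.p. there is an admissible $X$ with*
$$\|X\|_F\lesssim\sigma,\qquad\operatorname{sd}b(X)+(e^TXe)^{1/2}\le\sigma M^{-2},\qquad\langle2-W,X\rangle\le\tfrac57\tau+\tau M^{-2}.$$

*Proof* Let $U$ contain the first $k=\lfloor r\rfloor$ eigenvectors. Put
$$V_1=U\operatorname{diag}(y_1,\dots,y_k)^{1/2},\qquad Y=V_1V_1^T,\qquad a=a(Y),\qquad T=1-a .$$
Each row of $U$ is part of a uniform unit vector, so $\|T\|\prec\sigma$. Lemma 6.1 and (6.1) give $\operatorname{rms}(T)^2=\frac27\tau+O(\sigma n^{-2/9})$.

Let $\kappa=M^{-6}$, $P=1-UU^T$, $R=PG_\kappa P$ and $V=V_1+RTV_1$. Given $U$ and the eigenvalues, $R$ is uniformly rotated on $U^\perp$. Concentration on the sphere gives, for vectors $v,v'$ determined by $U$,
$$v^TRv'=\bar m\,v^TPv'+O_\prec(\kappa^{-1}n^{-1/2}|v||v'|),\qquad\bar m=\frac{\operatorname{tr}R}{n-k}=1+O(\sqrt\kappa).\tag{6.3}$$
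Since $R(2-W)R\preceq R$,
$$\langle2-W,VV^T\rangle\le\sum(2-\lambda_j)y_j+\langle TV_1,RTV_1\rangle\le\tfrac37\tau+\tfrac27\tau+O(\tau M^{-3}).$$

We have $\|V_1\|\le\sigma$, $n|U^Te_i|^2\prec k$ and $n|Ye_i|^2\lesssim\tau$. With these bounds, (6.3) yields $b_i(RTV_1)\prec\tau\kappa^{-2}$ and
$$b_i(V)=a_i^2+2\bar m(1-a_i)a_i^2-2\bar m\,n(UU^TTY)_{ii}+O_\prec(\tau\kappa^{-2}).$$
The first two terms add up to $1+O_\prec(\sigma\sqrt\kappa)$. The third has standard deviation $\lesssim\|U^TTYU\|_F\prec\tau$, by the first part of Lemma 6.1.

Finally, $\|RTV_1\|\prec\tau/\kappa$ and $|V_1^Te|\prec n^{-1/2}$. So $X=VV^T/\|V\|_F^2$ is as required. □

## 7 The primal solution

The rank-one term is handled by adjusting the mean of the vectors in a solution.

**Lemma 7.1** *Let $v_1,\dots,v_n$ be unit vectors with $\|n^{-1}\sum v_iv_i^T\|\le1/10$, and let $|z|\le1/100$. There are unit vectors $v_i'$ with $|v_i'-v_i|\le4|z|$ whose mean is $z+n^{-1}\sum v_i$.*

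*Proof* On the ball $|w|\le1/10$, the function
$$w\mapsto n^{-1}\sum|v_i+w|-\Big(z+n^{-1}\sum v_i\Big)^Tw$$
has Hessian at least $1/2$. Its gradient at the origin is $-z$, so it has a critical point with $|w|\le2|z|$. Take $v_i'=(v_i+w)/|v_i+w|$. □

From now on $W$ is any Wigner matrix.

**Lemma 7.2** *The following hold w.o.p.*

(a) *Every feasible admissible $X$ has $\langle2-W,X\rangle\ge\frac57\tau+\Phi(X)-O(\tau/M)$.*

(b) *Every admissible $X$ has $\min\{\operatorname{sd}b(X),M\sigma\}\lesssim(\langle H,X\rangle^{1/2}+\|X\|_F)\log^{3/2}n$.*

(c) *There is a feasible $X_0$ with $X_0e=0$, $\|X_0\|_F\lesssim\sigma$ and $\langle2-W,X_0\rangle\le\frac57\tau+O(\tau M^{-2})$.*

*Proof* Transfer $X$ to a Gaussian $\tilde W$ by Theorem 5.1. Since $f$ is almost preserved, $\|\tilde X\|_F\le\|X\|_F+O(\sigma)$, so Lemma 6.2 applies to $\tilde X$.

In case (a), $\operatorname{rms}(a(\tilde X)-1)\le\operatorname{sd}b(\tilde X)\le\sigma M^{-2}$. Hence $g(\tilde X)^2\ge\frac12\|\tilde X\|_F^2-O(\tau/M)$. Now use (3.1) and $f(\tilde X)^2=f(X)^2+O(\tau/M)$.

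In case (b), Lemma 6.2 gives $g(\tilde X)^2\lesssim\langle H,X\rangle$. It remains to note that $\langle H,X\rangle\ge\tau/2$ and
$$\operatorname{sd}b(\tilde X)\lesssim\operatorname{rms}(a(\tilde X)-1)\log^{3/2}n .$$

For (c), transfer the matrix of Lemma 6.3 in the opposite direction, and factor the result as $VV^T$. Rescale the rows of $V$ to length $n^{-1/2}$, and then make their mean zero by Lemma 7.1. These two operations move $V$ by $O(\sigma M^{-2})$ in Frobenius norm. They therefore move $\|H^{1/2}V\|_F$ and $VV^T$ by the same order. □

**Lemma 7.3** *Let $A=W-\ell ee^T$ with any $\ell\ge0$. Parts 1 and 3 of Theorem 3.1 hold w.o.p., with errors $O(\tau/M)$. Every optimal $X=VV^T$ satisfies*
$$\operatorname{rank}X\ge(1-O(M^{-1/3}))r,\qquad\|X\|_F+\operatorname{rms}(D-2)+\ell|V^Te|\lesssim\sigma.\tag{7.1}$$

*Proof* Since $X_0e=0$, we have $\bar\gamma\ge2-\frac57\tau-O(\tau M^{-2})$.

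Let $X$ be as in part 3. Every $X'$ on the segment from $X_0$ to $X$ is feasible and satisfies
$$\langle2-W,X'\rangle\le\tfrac57\tau+s+O(\tau M^{-2}).$$
Whenever $\|X'\|_F\le M\sigma$, Lemma 7.2(a) gives $\Phi(X')\le s+O(\tau/M)$, and hence $\|X'\|_F\lesssim\sigma$. By continuity the whole segment is admissible. This proves part 3.

For optimal $X$, Lemma 7.2(a) also gives $\bar\gamma\le\langle W,X\rangle\le2-\frac57\tau+O(\tau/M)$, which proves part 1. Part 3 gives $\sum_{j>\operatorname{rank}X}y_j^2\lesssim\tau/M$, and the rank bound follows.

Put $E=D-2$ and $h=\ell V^Te$. The equation $SV=0$ reads
$$EV+eh^T=-(2-W)V,$$
and the right side has Frobenius norm $O(\sigma)$. Since $\|EV\|_F=\operatorname{rms}E$, we get $\operatorname{rms}E\le|h|+O(\sigma)$. Multiplying the equation by $e^T$ gives $|h|\le\|V\|\operatorname{rms}E+O(\sigma)$. As $\|V\|=o(1)$, both quantities are $O(\sigma)$. □

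## 8 The null space of the dual solution

It remains to bound $m_1$ from above. We first bound each dual variable from below, by removing one variable and putting it back, as in the cavity method for spin glasses.

**Lemma 8.1** *If $0\le\ell\le\sqrt n$, then w.o.p. $D_{ii}\ge1.24$ for all $i$.*

*Proof* By symmetry and a union bound, it suffices to take $i=n$. Let $A'$ and $W'$ be the leading submatrices of order $n-1$, and let $w$ be the rest of the last column of $W$.

Choose, as functions of $W'$, unit vectors $v_j$ maximizing $\sum A'_{jk}v_j^Tv_k$ and the corresponding dual solution $D'$. Let $V'$ have rows $v_j^T$. After a scaling by $1+O(1/n)$, (7.1) applies and gives
$$\|V'V'^T\|_F\lesssim n\sigma,\qquad\operatorname{rms}(D'-2)\lesssim\sigma,\qquad\frac\ell n\Big|\sum v_j\Big|\lesssim\sigma .$$
The vector $w$ is independent of these objects. The Hanson–Wright inequality shows that $|w|$ and $|V'^Tw|$ are $1+o(1)$, and that $w^TW'w=o(1)$. Also $\max|w_j|\prec n^{-1/2}$ and $|\sum w_j|\prec1$.

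Put $v_n=V'^Tw/|V'^Tw|$, and replace each $v_j$, $j<n$, by the unit vector along $v_j+\frac12w_jv_n$. The normalization moves this vector by $O(|w_j||v_j^Tv_n|+w_j^2)$. The squares of these errors sum to $O_\prec(\sigma)$.

Next restore the original value of $\sum_{j<n}v_j$ by Lemma 7.1, moving each vector by $O_\prec(\sqrt{\sigma/n})$. The total change $\Delta$ of $V'$ has rows of length $O_\prec(n^{-1/2})$ and zero column sums. It satisfies $\|\Delta-\frac12wv_n^T\|_F=o(1)$.

Since $(D'-A')V'=0$, the objective on the first $n-1$ variables falls by
$$\langle D'-A',\Delta\Delta^T\rangle=\langle D'-W',\Delta\Delta^T\rangle=\tfrac12+o(1).$$
The terms involving the last variable contribute $2w^T(V'+\Delta)v_n+o(1)=3+o(1)$. Hence $n\bar\gamma\ge\operatorname{tr}D'+\frac52-o(1)$.

On the other hand, an optimal $X$ has $D_{nn}=n(AX)_{nn}$. Deleting its last row and column shows that $n\bar\gamma\le\operatorname{tr}D'+2D_{nn}-A_{nn}$. As $A_{nn}=o(1)$, we obtain $D_{nn}\ge\frac54-o(1)$. □

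*Proof of Theorem 3.1* By Lemma 7.3 and $\operatorname{rank}X\le m_1$, only the upper bound on $m_1$ is missing. Let $k=\min\{m_1-1,\lfloor2r\rfloor\}$. We may assume that $k\ge r$.

Choose $V\in\mathcal R^{n\times k}$ with $V^TV=1/k$ and with columns in $\ker S\cap e^\perp$. Then $(D-W)V=0$. Put
$$Z=VV^T,\qquad b=b(Z),\qquad E=D-2,\qquad\mathcal E=\langle H,Z\rangle ,$$
and fix an optimal $X$. We shall mix $Z$ into $X$ and restore feasibility at small cost. For this, the diagonal of $Z$ must be nearly constant.

*Step 1: the moderate diagonal entries.* Let $I_1=\{i:b_i>\log^2n\}$, and let $b'$ be $b$ with its entries in $I_1$ set to zero. By Lemmas 8.1, 7.3 and 4.1(b),
$$\mathcal E=\tau-\operatorname{av}(Eb)\le0.76\,\mu_{I_1}(Z)+O(\tau+\sigma\operatorname{sd}b'),\qquad\mu_{I_1}(Z)\le1.2\,\mathcal E .$$
Therefore $\mathcal E\lesssim\tau+\sigma\operatorname{sd}b'$, which is $o(1)$.

Set the rows and columns of $Z$ in $I_1$ to zero, and normalize the trace to one. The result $Z'$ has $\langle H,Z'\rangle\lesssim\mathcal E$, $\|Z'\|_F\lesssim\sigma$ and $b(Z')=(1+o(1))b'$.

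Suppose that $\operatorname{sd}b(Z')>\sigma\log^4n$. Then some convex combination $X'$ of $X$ and $Z'$ has $\operatorname{sd}b(X')=\sigma\log^4n$ and $\langle H,X'\rangle\lesssim\tau\log^4n$. This $X'$ is admissible and contradicts Lemma 7.2(b). Thus
$$\operatorname{sd}b'\lesssim\sigma\log^4n,\qquad\mu_{I_1}(Z)\lesssim\mathcal E\lesssim\tau\log^4n.\tag{8.1}$$

*Step 2: the large diagonal entries.* Let $I=\{i:b_i>\log^6n\}$ and $\mu=\mu_I(Z)$, so that $|I|/n\le\mu/\log^6n\lesssim\tau$. We claim that
$$\mu\prec\tau/M.\tag{8.2}$$
Use $W'$ and $B$ as in Sect. 4, and mark restrictions to $I^c$ by a prime. Let $\kappa=M^{-2}$ and $R=(2+\kappa-W')^{-1}$. The equation $(D-W)V=0$ gives $V'=RBV_I+\kappa RV'-RE'V'$, and then
$$(D_{II}-W_{II}-B^TRB)V_I=\kappa B^TRV'-B^TRE'V'.\tag{8.3}$$
By Lemmas 8.1 and 4.1(a), the left side has norm at least $0.1\sqrt\mu$.

Let $H'=2+\tau-W'$. We have $\|H'^{1/2}V'\|_F^2\lesssim\mathcal E$. Apply (4.2) to $Y=\kappa RH'^{-1/2}$. Interlacing and the local law give $\|Y\|^2\lesssim1/\tau$ and $\|Y\|_F^2\lesssim\kappa\operatorname{tr}(G_\kappa G)\lesssim n\sqrt\kappa$. Hence
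$$\|\kappa B^TRV'\|_F^2\lesssim\Big(\sqrt\kappa+\frac{|I|\log n}{n\tau}\Big)\mathcal E\lesssim\frac{\tau\log^4n}M+\frac\mu{\log n}.$$

We split the last term of (8.3) into three parts. Let $J=\{i\notin I:|E_{ii}|>n^{-1/6}\}$, so that $|J|\lesssim n^{14/15}$, and put $E^\flat=(1-1_J)E'$. Let $V^\flat$ be the projection of $V'$ on the eigenvectors of $W'$ with eigenvalue above $2-n^{-1/4}$. There are $O(n^{5/8})$ such eigenvectors.

- Apply (4.2) to all matrices $R1_J$ with $|J|\lesssim n^{14/15}$. This gives $\|B^TR1_J\|\prec M^2n^{-1/30}$. Since $\|EV\|_F=\|(2-W)V\|_F\prec\sigma$, we get $\|B^TR1_JE'V'\|_F\prec\sigma M^2n^{-1/30}$.
- We have $\|V'-V^\flat\|_F^2\lesssim\mathcal En^{1/4}$. Hence $\|B^TRE^\flat(V'-V^\flat)\|_F\prec\sigma M^2n^{-1/24}$.
- Consider all diagonal $E^\flat$ of norm at most $n^{-1/6}$, and all $V^\flat$ of norm at most $k^{-1/2}$ with columns in the span of these eigenvectors. Round their coordinates to multiples of $n^{-2}$, at negligible error. The resulting matrices $Y=RE^\flat V^\flat$ form a family determined by $W'$, with $\log N\lesssim(n+kn^{5/8})\log n\prec n^{41/40}$. They satisfy $\|Y\|_F\lesssim M^2n^{-1/6}$ and $\|Y\|\lesssim\sigma M^2n^{-1/6}$. The second inequality in (4.2) gives $\|B^TY\|_F\prec\sigma M^2n^{-1/7}$.

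Substituting these bounds in (8.3) proves (8.2).

*Step 3: mixing.* Let $t=M^{-2/3}$. Write
$$(1-t)X+tZ=V_tV_t^T,\qquad a=a(V_t)=\sqrt{1+t(b-1)} .$$
Then $\hat X=a^{-1}V_tV_t^Ta^{-1}$ is feasible, and $\|\hat X\|_F\lesssim\sigma$. Put $\Delta=(a^{-1}-1)V_t$.

We have $(a_i-1)^2\le\min\{t^2(b_i-1)^2,\,t|b_i-1|\}$. Use the first bound outside $I$ and the second on $I$. By (8.1) and (8.2),
$$\|\Delta\|_F^2=\operatorname{av}((a-1)^2)\prec t^2\tau .$$
Since $SV_t=0$,
$$\langle D-W,\hat X\rangle\le-2\ell\,(V_t^Te)^T(\Delta^Te)+\langle2-W,\Delta\Delta^T\rangle+\operatorname{av}(E(a-1)^2).$$

We bound the three terms in turn.

- The first is $O_\prec(\sigma^{5/2})$, because $\ell|V_t^Te|\lesssim\sigma$ and $|\Delta^Te|\lesssim\|V_t\|\operatorname{rms}(a-1)$.
- The second is $O_\prec(t^2\tau)$.
- For the third, $\operatorname{av}(E^2(a-1)^2)\le t(\operatorname{rms}(E)^2+\|EV\|_F^2)\prec t\tau$. So it is $O_\prec(t^{3/2}\tau)$ by the Cauchy–Schwarz inequality.

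Feasibility gives $\langle2-W,\hat X\rangle=2-\bar\gamma+\langle D-W,\hat X\rangle$, and $t^{3/2}=1/M$. Thus $\hat X$ is admissible, and Lemmas 7.2(a) and 7.3 give $\Psi(\hat X)\prec\tau/M$.

The numbers $\psi_j$ increase with $j$ and lie in $[0,\tau]$. Hence $\Psi$ is monotone, positively homogeneous and $\tau$-Lipschitz in the trace norm. We have $\hat X\succeq t\,a^{-1}Za^{-1}$. Also $\|a^{-1}V-V\|_F\prec t$, because $|a_i^{-1}-1|\prec t$ outside $I$ and $\mu\prec\tau/M$. Therefore
$$\frac1k\sum_{j\le k}\psi_j=\Psi(Z)\prec\frac\tau{tM}+t\tau\lesssim\tau M^{-1/3}.$$

If $k=(1+s)r$ with $0\le s\le1$, the left side is at least a constant times $s^2\tau$, up to an error $O(\tau^2)$. So $s\prec M^{-1/6}$. In particular $k<\lfloor2r\rfloor$, and $m_1=k+1\le(1+M^{-1/7})r$. □

## 9 Example

For a graph with Laplacian $L$, the Goemans–Williamson relaxation [9] of the maximum cut problem maximizes $\frac14\langle L,C\rangle$ over all $C\succeq0$ with unit diagonal.

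**Corollary 9.1** *Choose a graph uniformly among all graphs on $n$ labelled vertices. W.o.p., the rank of every optimal solution of the relaxation and the nullity of the optimal slack are both*
$$(1+o(1))\,\frac52\Big(\frac{4n}{15\pi}\Big)^{2/5},$$
*and the optimal value is*
$$\frac{n^2}8+\frac{n^{3/2}}4-\Big(\frac5{56}\Big(\frac{15\pi}4\Big)^{2/5}+o(1)\Big)n^{11/10}.$$

*Proof* Let $W_{ij}=-n^{-1/2}$ on edges and $W_{ij}=n^{-1/2}$ on non-edges, with independent random signs on the diagonal. Off the diagonal, $A=W-\sqrt n\,ee^T$ equals $2L/\sqrt n$. The two relaxations therefore have the same solutions and slacks, up to scaling.

The cut relaxation has value equal to half the number of edges plus $n^{3/2}\bar\gamma/8+O(n)$. The number of edges is $n^2/4+O_\prec(n)$. Now apply Theorem 3.1 with $\ell=\sqrt n$. □

## 10 Summary

The results of this paper are the following.

1. For almost every graph, all optimal solutions of the maximum cut relaxation have rank $(0.932\ldots+o(1))n^{2/5}$, and the optimal value is determined up to $o(n^{11/10})$.
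2. The same rank, together with the asymptotic spectrum of the solutions, is obtained for every subgaussian entry distribution with zero mean, unit variance and zero third moment.
3. For these data the first auxiliary problem of [10] has rank $(0.932\ldots+o(1))n^{2/5}$.
4. The comparison between distributions rests on Theorem 5.1, which is accurate beyond the scale $n^{-2/5}$.

The third moment condition is used only in Step 2 of Theorem 5.1, and we have not removed it. Random graphs with edge probability other than $1/2$ are therefore not covered. The exponent $c$ obtained here is very small, so the results are purely asymptotic.

## Appendix A

*Proof of Lemma 4.2* Let $T=\Pi(G\circ G)\Pi$ on the event (4.1), and $T=0$ otherwise. By permutation invariance, $\mathbb ET$ is a multiple of $\Pi$. Taking traces gives $\|\mathbb ET\|\lesssim1$.

Let $T^{ij}$ be obtained by resampling $W_{ij}$. Let $\mathcal V=\frac12\sum_{i\le j}\mathbb E'(T-T^{ij})^2$, where $\mathbb E'$ averages over the new entry. The matrix Efron–Stein inequality [17] states that, for every positive integer $k$,
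$$\mathbb E\operatorname{tr}(T-\mathbb ET)^{2k}\le(4k)^k\,\mathbb E\operatorname{tr}\mathcal V^k .$$
Since $\|T\|\le4\tau^{-2}$, the failure of (4.1) contributes a negligible amount to what follows.

Write $g_i=Ge_i$ and $D_i=\operatorname{diag}(g_i)$. By (4.1), $\|G^{1/2}D_i\|\lesssim1$ and $|g_i\circ g_j|\lesssim1$. Changing an off-diagonal entry $W_{ij}$ by $s=O_\prec(n^{-1/2})$ changes $G$ by
$$s(g_ig_j^T+g_jg_i^T)+\sum_{l,l'\in\{i,j\}}O(s^2)\,g_lg_{l'}^T .$$
Since $G\circ(g_ig_j^T)=D_iGD_j$, we obtain
$$T^{ij}-T=2s\,\Pi(D_iGD_j+D_jGD_i)\Pi+O(s^2)$$
in operator norm. For a diagonal entry the first term is halved.

Now $\sum_jD_j^2=\operatorname{diag}(G^2)\preceq C\tau^{-1/2}$. By the Schur product theorem, $\sum_iD_iG^2D_i=G^2\circ G^2\preceq4\tau^{-2}\,G\circ G$. Therefore
$$\|\mathcal V\|\prec1+\frac1n\Big\|\sum_{i,j}\Pi D_iGD_j^2GD_i\Pi\Big\|\lesssim1+\frac{\|T\|}{n\tau^{5/2}}\lesssim1+\|T\| .$$
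Thus $\varrho=(\mathbb E\|T\|^{2k})^{1/2k}$ satisfies $\varrho\le C_kn^{1/k}(1+\varrho)^{1/2}$. Since $k$ is arbitrary, Markov's inequality completes the proof. □

*Proof of Lemma 6.1* Let $z_i$ be the rows of $\Gamma$. The functions $\varphi(z)=z^TZz-\operatorname{tr}Z$, with $Z$ symmetric, form a space of dimension at most $4p^2$. They satisfy $\mathbb E\varphi^2=2\|Z\|_F^2$.

The vector of values at $z_i$ of an orthonormal basis of this space has squared length $O_\prec(p^2)$. After truncation, the matrix Bernstein inequality [19] gives
$$|\operatorname{av}\varphi(z_i)^2-1|\prec p/\sqrt n$$
uniformly over $\varphi$ with $\mathbb E\varphi^2=1$. This proves the first assertion.

Let $\Lambda=\log^2n$. The function $\min\{s^2,\Lambda^2\}$ is bounded by $\Lambda^2$ and is $2\Lambda$-Lipschitz. Symmetrization, contraction and bounded differences [13], with the exponential tails of $\varphi$, give uniformly
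$$|\operatorname{av}\min\{\varphi(z_i)^2,\Lambda^2\}-1|\prec p/\sqrt n .$$
Subtracting the two estimates shows that $\operatorname{rms}(|\varphi|-\Lambda)_+\le n^{-1/22}$ w.o.p.

Now let $\chi=a(\Gamma K/\sqrt n)$. Then $\xi=\chi^2-1$ is the vector of values of the function $\varphi$ given by $Z=KK^T$. For every $t>0$,
$$|\chi-1-\xi/2|\le\tfrac12\min\{\xi^2,|\xi|\}\le2t^2+(|\xi|-t)_+ .$$
Take $t=\sqrt2\,\Lambda\|K^TK\|_F$. The right side then has root mean square $O(M\sigma n^{-1/22})$. Also $\operatorname{rms}(\xi/2)=\|K^TK\|_F/\sqrt2+O(M\sigma n^{-1/11})$. Both errors are $o(n^{-2/9})$. □
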